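# The Price of Undeclared Burst Geometry in Robust Sequence-Weight Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust sequence weights for group-relative policy optimization aggregate token log-ratios over blocks chosen in advance. We determine what it costs not to declare the length of the anomalies. For $N$ Gaussian tokens, bursts of any one declared length $m$ can be limited to a displacement of order $\sqrt m/N$. No translation-equivariant aggregator achieves this at all lengths: the best uniform factor is $(1+o(1))\sqrt{2\log\log N}$. A monotone aggregator that clips partial sums to a square-root envelope attains this factor while having asymptotically the variance of the mean. The same factor, again with a sharp constant, governs the minimax error of arbitrary estimators when bursts of mixed lengths share a budget.

## 1 Introduction

GSPO weights a response by the exponential of its average token log-ratio (Zheng et al., 2025). Li et al. (2026) replace the average with a smoothed form of RoVR, which combines robust centers of contiguous blocks. They test it by shifting a single token or a run of tokens and recording the displacement of the log-weight. Their guarantees refer to a declared block structure, and their simulations lead them to conclude that the geometry of the failures has to be declared.

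We ask what is lost when it is not. A clean run of $m$ tokens contributes about $\sqrt m/N$ to the average. Can one aggregator keep every corrupted run, of any length and position, to that size? It cannot, but the loss is small and can be found to first order. Our contributions are:

- We show that protection at different lengths draws on one shared resource. The dyadic burst lengths obey a Kraft-type inequality, and the $r$-th best protected one pays a factor of about $\sqrt{2\log r}$ or more.
- We construct a monotone aggregator that attains this profile for any ranking of the lengths. Its uniform factor is asymptotically $\sqrt{2\log\log N}$, whereas RoVR with a fixed number of blocks pays at least order $N^{1/4}$.
- We find the minimax error under mixed bursts, including its leading constant.

Here "optimal" refers to independent Gaussian tokens of known variance, with burst positions independent of the data. The results are theoretical and make no claim about training performance.

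## 2 Background: From Declared Blocks to Undeclared Bursts

### 2.1 Burst sensitivity

Let $N\ge16$ and $X\sim\mathcal N(0,I_N)$, with sample mean $\bar X$. The letter $C$ denotes absolute constants. An *aggregator* is a Borel map $F:\mathbb R^N\to\mathbb R$ with $\mathbb EF(X)^2<\infty$ and
$$F(x+a\mathbf 1)=F(x)+a\qquad(a\in\mathbb R).$$
This is the calibration property of Li et al. For an interval $I\subseteq\{1,\dots,N\}$, define
$$\gamma(I)=\frac N{\sqrt{|I|}}\sup_{\delta\in\mathbb R}\mathbb E\,|F(X+\delta\mathbf 1_I)-F(X)|,$$
$$\Gamma(I)=\frac N{\sqrt{|I|}}\,\mathbb E\sup_{x':\,x'=X\text{ off }I}|F(x')-F(X)|.$$
The first quantity corresponds to their stress test. The second lets an adversary rewrite $I$ after seeing all the data, so $\gamma\le\Gamma$.

*Octave* $j$ consists of the intervals with $2^j\le|I|<2^{j+1}$. Write $\gamma_j$ and $\Gamma_j$ for the maxima over it. With $L=\lfloor\log_2N\rfloor-2$, the octaves $j<L$ contain only intervals shorter than $N/4$.

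### 2.2 Burst budgets

A *$b$-attack on a set $\mathcal J$ of octaves* chooses intervals $I_1,I_2,\dots$ from these octaves, possibly at random but independently of the data, subject to
$$\sum_i\sqrt{|I_i|}\le b\sqrt N .$$
It then sees the clean sample and replaces the values on these intervals arbitrarily. When all octaves are allowed, the budget buys $b\sqrt N$ spikes, one burst covering a fraction $b^2$ of the tokens, or a mixture.

For clean data $\mathcal N(\theta\mathbf 1,I_N)$, let $\rho^\star(\mathcal J,b,\alpha)$ be the infimum of the radii $\rho$ for which some estimator satisfies $\mathbb P(|\hat\theta-\theta|>\rho)\le\alpha$ under every $\theta$ and every such attack.

### 2.3 Fixed blocks

With $B$ contiguous blocks of size $n$, RoVR computes local roots $\tilde\mu_i$ of the score $\psi_c(u)=c^{-2}u/\sqrt{1+u^2/c^2}$. It then returns
$$\hat\mu_0-\frac{\hat\nu}{B\sqrt n\,D_K}\sum_{i=1}^B\sum_{k=1}^K\Big[J_0\big(\tilde\mu_i-\hat\mu_0-\hat\nu\Delta_k/\sqrt n\big)-\tau_k\Big].\tag{1}$$
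Here $\hat\mu_0$ is the median of the roots, and $\hat\nu$ is the median of the blockwise sandwich scales, clipped to a fixed positive range. The function $J_0$ is the indicator of $(-\infty,0)$, with value $1/2$ at zero. The numbers $D_K,\Delta_k,\tau_k$ are constants. The sequence weights of Li et al. use $B=8$.

**Proposition 2.1.** *Fix $B$ and the other tuning constants, and let $N=Bn\to\infty$. Then RoVR satisfies $\max_{|I|\le N/4}\gamma(I)=\Omega(N^{1/4})$. For every $b\in(0,1)$, some $b$-attack makes it inconsistent.*

In both cases the damage comes from bursts longer than a spike and shorter than a block.

## 3 Multiscale Robust Estimation by Envelope Clipping

### 3.1 From a prior on lengths to an envelope

Choose weights $p_j\ge0$ on the octaves with $\sum_jp_j\le1$, and put $\beta_j=\sqrt{2\log(1/p_j)}\in[0,\infty]$. Given a margin $A\ge3$ and a slope $H>0$, define for real $m\in[1,N]$
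$$\lambda(m)=A+\min\Big\{\log_2\frac Nm,\ \min_j\big(\beta_j+|\log_2m-j|\big)\Big\},\qquad \omega(m)=\lambda(m)\sqrt m+\frac{Hm}{\sqrt N},\tag{2}$$
and set $\omega(0)=0$. The function $\lambda$ is 1-Lipschitz in $\log_2m$ and at least $3$. Hence $\lambda(m)\sqrt m$ and $\omega(m)$ are nondecreasing.

### 3.2 The clipped partial sum

Starting from $U_0=0$, add each token as far as the envelope permits:
$$U_t=\operatorname{clip}\Big(U_{t-1}+x_t,\ \max_{s<t}\{U_s-\omega(t-s)\},\ \min_{s<t}\{U_s+\omega(t-s)\}\Big).\tag{3}$$
For an interval $I$, run (3) on the tokens of $I$ alone, starting from $0$ and using the same $\omega$. Let $R_I(x)$ be the maximum minus the minimum of that path, including its starting value.

**Proposition 3.1.** *The following hold for every $x\in\mathbb R^N$.*

*(a) The recursion is well defined and $|U_t-U_s|\le\omega(t-s)$. Each $U_t$ is odd in $x$. Raising one token by $\delta\ge0$ raises $U_t$ by an amount in $[0,\delta]$, so $R_I$ is 1-Lipschitz in each coordinate.*

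*(b) If $I=(a,a+m]$, then $|U_t-U_a|\le R_I(x)\le\omega(m)$ for all $t\in I$.*

*(c) If $x'=x$ outside disjoint intervals $I_1,\dots,I_q$, then*
$$|U_N(x')-U_N(x)|\le\sum_i\big\{\omega(|I_i|)+R_{I_i}(x)\big\}.$$

Part (c) holds at every position, so no block boundaries have to be chosen.

### 3.3 Calibration

Define the score curve
$$\Psi_x(u)=N^{-1/2}\,U_N\big(x-uN^{-1/2}\mathbf 1\big).$$
It is continuous and nonincreasing in $u$. If all tokens are at most $-H/\sqrt N$, induction in (3) gives $U_t\le-Ht/\sqrt N$. Thus $\Psi_x(u)\le-H$ for large $u$, and likewise $\Psi_x(u)\ge H$ for very negative $u$.

Take $H=20A$ and $\chi(y)=\operatorname{clip}(y/(2A),-1,1)$, and set
$$F_{\rm env}(x)=\frac1{2\sqrt N}\lim_{M\to\infty}\int_{-M}^M\chi(\Psi_x(u))\,du.\tag{4}$$
This averages the solutions of $\Psi_x(u)=\xi$ over $|\xi|\le2A$, which avoids instability on flat parts of the curve. The map $F_{\rm env}$ is calibrated, odd and coordinatewise nondecreasing. It is therefore Lipschitz, and almost everywhere its token derivatives are nonnegative and sum to one.

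## 4 Theoretical Guarantees

We give a lower bound for all aggregators, a matching construction, and the minimax error. Auxiliary statements appear in Appendix B and proofs in Appendices C and D. For $t\ge0$, write $t^+=t+3+\sqrt{2\log(t+3)}$.

**Theorem 4.1 (Kraft-type inequality).** *For every aggregator and every $k\le\log_2N$,*
$$\sum_{j=0}^k\exp\big\{-(\gamma_j^+)^2/2\big\}\le8\min\big\{N\operatorname{Var}F(X)-1,\ \Gamma_k^2\big\}.$$

Each protected octave adds its own term to the excess variance. The bound by $\Gamma_k^2$ shows that giving up efficiency is no escape, because variance added at fine scales reappears as sensitivity at coarse scales.

**Theorem 4.2 (Attainable profiles).** *For every $p$ and $\varepsilon\in(0,1/2]$, there is a margin $A$ for which $N\operatorname{Var}F_{\rm env}(X)\le1+\varepsilon$ and*
$$\Gamma(I)\le(1+\varepsilon)\sqrt{2\log(1/p_j)}+C\sqrt{\log(1/\varepsilon)}$$
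*for every $j$ and every $I$ in octave $j$ with $|I|\le N/4$.*

Declaring one length means taking $p_j=1$, which gives a constant. Declaring nothing corresponds to uniform $p$.

**Corollary 4.3 (Iterated-logarithm law).**

*(a) As $N\to\infty$,*
$$\inf_F\max_{|I|\le N/4}\Gamma(I)=\sqrt{2\log\log N}+O\big(\sqrt{\log\log\log N}\big).$$
*This is attained with $N\operatorname{Var}F\to1$. The same formula holds for $\gamma$ among aggregators with $N\operatorname{Var}F\le V$, for any fixed $V>1$.*

*(b) Let $\varepsilon\in(0,1)$. For every aggregator, the $r$-th smallest of $\Gamma_0,\dots,\Gamma_{L-1}$ is at least $(1-\varepsilon)\sqrt{2\log r}-C_\varepsilon$. Conversely, for any ranking of these octaves, one aggregator keeps the octave of rank $r$ below $(1+\varepsilon)\sqrt{2\log r}+C_\varepsilon$ for all $r$ simultaneously.*

For short bursts, these displacements are much smaller than the sampling error. The next theorem shows that they accumulate, even for estimators that are not calibrated.

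**Theorem 4.4 (Minimax error under mixed bursts).** *Let $0<b<1/\sqrt2$, $0<\alpha<1/2$ and $0<\varepsilon<1$. There is $C'=C'(b,\alpha,\varepsilon)$ such that, for every $N$ and every set $\mathcal J\subseteq\{0,\dots,\lfloor\log_2N\rfloor\}$ of $r\ge1$ octaves,*
$$(1-\varepsilon)\,b\sqrt{2\log r}-C'\le\sqrt N\,\rho^\star(\mathcal J,b,\alpha)\le(1+\varepsilon)\,b\sqrt{2\log r}+C'.$$
*In particular, $\rho^\star=O(N^{-1/2})$ for one declared octave. When all lengths are allowed,*
$$\rho^\star=(1+o(1))\,b\sqrt{\frac{2\log\log N}{N}}.$$

The range of $b$ cannot be enlarged. At $b=1/\sqrt2$ and even $N$, a single burst can replace half of the sequence, and no finite radius is valid.

## 5 Conclusion

The burst length need not be declared. Leaving it open costs a factor $\sqrt{2\log\log N}$ in both displacement and minimax error, and ranking the lengths by plausibility reduces the displacement factor to $\sqrt{2\log r}$ at rank $r$.

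The construction has limits. Its constants are large, and one evaluation of (3) takes $O(N^2)$ operations. Our guarantees do not cover a fixed fraction of scattered outliers, which RoVR's local scores are designed to handle. Dependent and skewed token log-ratios also remain to be treated.

## References

- Aliakbarpour, Braverman, Liu and Yin (2026). High-dimensional robust mean estimation from doubly corrupted and heterogeneous batches. arXiv:2602.20698.
- Bobkov and Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities.* Oxford University Press.
- Chang, Cruz, Le Boudec and Thiran (2002). A min,+ system theory for constrained traffic regulation and dynamic service guarantees. *IEEE/ACM Trans. Netw.* 10.
- Dümbgen and Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
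- Hampel (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* 69.
- Iverson, Kamath, Mouzakis and Smith (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.
- Jain, Orlitsky and Ravindrakumar (2022). Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.
- Li, Tian, Xu, Xiao, Ban, Peng and Zhuang (2026). Dual-channel robust group-relative policy optimization via advantage and sequence-weight estimation. arXiv:2609.36944.
- Martin and Yohai (1986). Influence functionals for time series. *Ann. Statist.* 14.
- Qiao and Valiant (2018). Learning discrete distributions from untrusted batches. *ITCS*.
- Spokoiny (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.
- Tu, Liu, Mao and Chen (2021). Variance reduced median-of-means estimator for Byzantine-robust distributed inference. arXiv:2103.02860.
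- Zheng et al. (2025). Group sequence policy optimization. arXiv:2507.18071.

## A Related Work

**Bounded influence.** Hampel (1974) treats the trade-off between variance and sensitivity to a single observation. Martin and Yohai (1986) extend influence analysis to time series with patchy outliers. Theorem 4.1 is a version of Hampel's trade-off for many overlapping scales.

The closest recent work is Iverson et al. (2026). Their empirical sensitivity is the analogue of $\Gamma$ for unstructured, adaptively chosen sets, and they determine it up to logarithmic factors. Their block-resampling argument also explains why $\sqrt m/N$ is the natural unit. We are not aware of earlier bounds on the cost of controlling all interval lengths together.

**Block contamination.** Qiao and Valiant (2018), Tu et al. (2021), Aliakbarpour et al. (2026) and Li et al. (2026) take the batches as given and allow corruption at one or two levels. Jain et al. (2022) show that an unknown *amount* of corruption costs only a constant factor. Theorem 4.4 shows that an undeclared *geometry* costs an unbounded one.

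**Multiscale methods.** Scale-dependent thresholds and weighted union bounds are standard; see Dümbgen and Spokoiny (2001). Their thresholds must hold at all positions, which costs $\sqrt{2\log(N/m)}$. Ours need only hold around a typical token. Averaging over nearly orthogonal scales is also the source of the iterated logarithm in adaptive testing (Spokoiny, 1996). The recursion (3) is a two-sided form of the traffic clipper of network calculus (Chang et al., 2002). Its use as a location score and its Gaussian analysis are, to our knowledge, new.

## B Detailed Theoretical Statements

We use three Gaussian inequalities for bounded or Lipschitz functions $f$. The first two are in Boucheron et al. (2013), and the third is due to Bobkov and Götze (1999).

- **(G1)** If $f$ is Lipschitz, then $\operatorname{Var}f(X)\le\mathbb E|\nabla f(X)|^2$.
- **(G2)** If $f$ is 1-Lipschitz, then $\mathbb P(f(X)\ge\mathbb Ef(X)+u)\le e^{-u^2/2}$ for $u\ge0$.
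- **(G3)** If $f$ is bounded and continuous, then $\mathbb E\exp\inf_y\{f(y)+|X-y|^2/2\}\le e^{\mathbb Ef(X)}$.

Let $Z$ be standard normal, with distribution function $\Phi$, and put $\|f\|^2=\mathbb Ef(Z)^2$. Write $Z_I=|I|^{-1/2}\sum_{t\in I}X_t$ and $\bar Z=\sqrt N\bar X$.

For $2^j\le N$, let $\mathcal P_j$ partition the tokens into consecutive intervals of length $2^j$, with the remainder merged into the last one. These partitions are nested, and $\mathcal P_j$ lies in octave $j$.

**Proposition B.1 (Near-orthogonality).** *Suppose $\|f_j\|<\infty$ and $\mathbb Ef_j(Z)=\mathbb EZf_j(Z)=0$. Put $Y_j=\sum_{I\in\mathcal P_j}\sqrt{|I|/N}\,f_j(Z_I)$. Then $\mathbb E[\bar ZY_j]=0$ and*
$$\mathbb E\Big(\sum_jY_j\Big)^2\le8\sum_j\|f_j\|^2 .$$

**Proposition B.2 (Clean range).** *There is an absolute constant $C_0$ such that, for every nondecreasing envelope, every interval $I$ and every $u\ge0$,*
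$$\mathbb ER_I(X)\le C_0\sqrt{|I|},\qquad\mathbb P\big(R_I(X)\ge(C_0+u)\sqrt{|I|}\big)\le e^{-u^2/2}.$$

**Proposition B.3 (Clean score curve).** *There is an absolute constant $A_0$ with the following property. Let $A\ge A_0$ and $\eta=e^{-A^2/4}$. For all $p$, all $H$ and all $|u|\le H$,*
$$|\mathbb E\Psi_X(u)+u|\le\eta|u|,\qquad\operatorname{Var}\big(\Psi_X(u)-\bar Z\big)\le\eta.\tag{5}$$
*If $H=20A$, then for $v\ge0$ and $0<\tau\le14A$,*
$$\mathbb P\big(\Psi_X(H+v)\ge-14A\big)=\mathbb P\big(\Psi_X(-H-v)\le14A\big)\le e^{-4A^2-4Av},\tag{6}$$
$$\mathbb E\int\mathbf 1\{|\Psi_X(u)|\le\tau\}\,du\le2\tau+CA\eta^{1/3}.\tag{7}$$

## C Proofs for Fixed Blocks and Lower Bounds

### C.1 Fixed blocks

*Proof of Proposition 2.1.* Let $I_i$ consist of the first $m=\lceil\sqrt n\rceil$ tokens of block $i$. The usual expansion of a smooth monotone M-estimator gives
$$\sqrt n\,\tilde\mu_i=\frac{n^{-1/2}\sum_{t\in\text{block }i}\psi_c(X_t)}{\mathbb E\psi_c'(Z)}+o_{\mathbb P}(1).$$
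Adding $1$ on $I_i$ adds $a=\mathbb E\psi_c(Z+1)/\mathbb E\psi_c'(Z)>0$ to the right side. With or without this burst, $\hat\nu$ converges in probability to the same constant.

By (1), $\sqrt n$ times the displacement converges in law to $G(\xi+ae_i)-G(\xi)$. Here $\xi$ is a nondegenerate Gaussian vector in $\mathbb R^B$, and $G$ is calibrated and almost everywhere continuous. If this limit vanished almost surely for every $i$, then $G(z+a\mathbf 1)=G(z)$ almost everywhere, contradicting calibration. Fatou's lemma therefore gives $\gamma(I_i)=\Omega(N/\sqrt{mn})=\Omega(N^{1/4})$ for some $i$.

For inconsistency, add $1$ to the first $\lfloor b^2N/B^2\rfloor$ tokens of every block. This respects the budget. Every local root converges to the solution $u$ of
$$(1-b^2/B)\,\mathbb E\psi_c(Z-u)+(b^2/B)\,\mathbb E\psi_c(Z+1-u)=0,$$
which is positive. The median has the same limit, and the correction in (1) is $O(n^{-1/2})$. ∎

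### C.2 Additivity across octaves

*Proof of Proposition B.1.* Each $f_j$ has Hermite components of degree at least two only. This gives $\mathbb E[\bar ZY_j]=0$. Independence within a partition gives $\mathbb EY_j^2=\|f_j\|^2$.

For $i<j$, only pairs $I\subset J$ contribute to $\mathbb EY_iY_j$. The correlation of $Z_I$ and $Z_J$ is $\sqrt{|I|/|J|}$, so Mehler's formula bounds $|\mathbb Ef_i(Z_I)f_j(Z_J)|$ by $(|I|/|J|)\|f_i\|\|f_j\|$. Hence
$$|\mathbb EY_iY_j|\le\sum_{I\subset J}\frac{|I|}N\sqrt{\frac{|I|}{|J|}}\,\|f_i\|\|f_j\|\le2^{(i+1-j)/2}\|f_i\|\|f_j\|.$$
Now use $2\|f_i\|\|f_j\|\le\|f_i\|^2+\|f_j\|^2$ and $1+2\sum_{d\ge1}2^{(1-d)/2}<8$. ∎

*Proof of Theorem 4.1.* Write $F=F(X)$ and assume $\mathbb EF=0$. By calibration, $W=F-\bar X$ is a function of the residuals and is independent of $\bar X$. Thus
$$N\mathbb EW^2=N\operatorname{Var}F-1,\qquad\mathbb E\Big[F\sum_tX_t\Big]=1.$$
Define
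$$h_I(z)=\frac N{\sqrt{|I|}}\mathbb E[F\mid Z_I=z],\qquad f_j(z)=\sum_{I\in\mathcal P_j}\frac{|I|}Nh_I(z)-z .$$
Then $\mathbb Ef_j(Z)=0$ and $\mathbb EZf_j(Z)=\mathbb E[F\sum_tX_t]-1=0$. With $Y_j$ as in Proposition B.1,
$$\sqrt N\,\mathbb E[FY_j]=\sum_{I\in\mathcal P_j}\frac{|I|}N\mathbb E[h_I(Z)f_j(Z)]=\|f_j\|^2.\tag{8}$$
We may replace $F$ by $W$ in (8). Summing over $j\le k$ and applying Cauchy–Schwarz gives $\sum_{j\le k}\|f_j\|^2\le8N\mathbb EW^2$.

We may also replace $F$ by $G=\sum_{J\in\mathcal P_k}\mathbb E[F\mid X_J]$, since each summand of $Y_j$ is a centered function of a single $X_J$. The terms of $G$ are independent and centered. They are bounded, because
$$\big|\mathbb E[F\mid X_J=y]\big|=\big|\mathbb E\{F(y,X_{J^c})-F(X)\}\big|\le\Gamma_k\sqrt{|J|}/N .$$
Thus $N\mathbb EG^2\le\Gamma_k^2$, and $\sum_{j\le k}\|f_j\|^2\le8\Gamma_k^2$.

It remains to bound $\|f_j\|$ from below when $\gamma_j<\infty$. A constant shift on $I$ changes $Z_I$ and leaves its orthogonal complement fixed. Jensen's inequality therefore gives, for every $\mu$,
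$$\mathbb E\,|\mu+f_j(Z+\mu)-f_j(Z)|\le\gamma_j.\tag{9}$$
Take $\mu=\gamma_j+3$ and $u=\sqrt{2\log\mu}$. Then $\mu+u=\gamma_j^+$ and $\mu\Phi(u)\ge\mu-1$. A change of measure and Cauchy–Schwarz give
$$\mathbb E\big[|f_j(Z+\mu)|;Z\le u\big]\le\|f_j\|\,\mathbb E\big[e^{2\mu Z-\mu^2};Z\le\mu+u\big]^{1/2}\le\|f_j\|\,e^{(\mu+u)^2/4}.$$
The last step bounds one factor $e^{\mu Z-\mu^2/2}$ by $e^{\mu^2/2+\mu u}$. Restricting (9) to $\{Z\le u\}$ now yields $2\le\|f_j\|(e^{(\gamma_j^+)^2/4}+1)$. Hence $\|f_j\|^2\ge e^{-(\gamma_j^+)^2/2}$. ∎

### C.3 Hiding a shift across octaves

*Proof of the lower bound in Theorem 4.4.* We may assume that $r$ is large. Put $b'=(1-\varepsilon/2)b$, and choose $a$ with $1-\Phi(a)=(\log r)/r$, so that $a\sim\sqrt{2\log r}$. Define
$$g(z)=\frac{\mathbf 1\{z>a\}}{1-\Phi(a)},\qquad\mu=\mathbb EZg(Z)>a,\qquad f(z)=g(z)-1-\mu z.$$
Then $f$ is orthogonal to $1$ and $z$, and $\|f\|^2\le r/\log r$. Set $\theta=b'\mu/\sqrt N$. For $I\in\mathcal P_j$ and $j\in\mathcal J$, set $\pi_I=(b'/r)\sqrt{|I|/N}$.

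For a large integer $M$, define a Markov kernel $Q$ in two steps.

1. Select at most one interval, choosing $I$ with probability $\pi_I/M$. Shift its tokens by a constant so that $Z_I$ becomes a fresh draw from $g\,d\Phi$.
2. Subtract $\theta/M$ from every token.

Let $P_0=\mathcal N(0,I_N)$. After step 1, the density relative to $P_0$ is $1+M^{-1}\sum_I\pi_I(g(Z_I)-1)$. Compare this with the density of $\mathcal N(\theta\mathbf 1/M,I_N)$. As $M\to\infty$ with everything else fixed,
$$\|P_0Q-P_0\|_1=M^{-1}\mathbb E|\ell|+O(M^{-2}),\qquad\ell=\sum_I\pi_I(g(Z_I)-1)-\theta\sum_tX_t .$$
The choice of $\theta$ cancels the linear terms, leaving $\ell=(b'/r)\sum_{j\in\mathcal J}Y_j$ with $f_j=f$. Proposition B.1 gives $\mathbb E\ell^2\le4/\log r$. Markov kernels contract the $L^1$ distance, so for large $M$,
$$\|P_0Q^M-P_0\|_1\le M\|P_0Q-P_0\|_1\le3/\sqrt{\log r}.$$

The output of $M$ steps agrees with the clean sample $X-\theta\mathbf 1$ outside the selected intervals, and the selection is independent of $X$. Its total cost $\sum\sqrt{|I|}$ has mean $b'\sqrt N$ and variance at most
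$$\sum_I\pi_I|I|\le\frac Nr\sum_{j\le\log_2N}\sqrt{2^{j+1}/N}\le\frac{5N}r .$$
Cancel the attack when its cost exceeds $b\sqrt N$. By Chebyshev's inequality, this changes the law by $o(1)$ as $r\to\infty$, uniformly in $N$ and $\mathcal J$.

We now have a $b$-attack at $-\theta$ whose law is within $o(1)$ of $P_0$. Reflection gives one at $+\theta$. Under one of the two, any estimator errs by at least $\theta$ with probability at least $1/2-o(1)>\alpha$. Thus $\sqrt N\rho^\star\ge b'\mu\ge(1-\varepsilon)b\sqrt{2\log r}$ for large $r$. ∎

## D Proofs for Envelope Clipping and Upper Bounds

### D.1 Pathwise stability

*Proof of Proposition 3.1.* (a) Suppose the envelope holds up to time $t-1$. Since $\omega$ is nondecreasing, $U_{t-1}$ lies in the clipping interval at time $t$. That interval is therefore nonempty, and the envelope holds at time $t$.

The update is odd, nondecreasing in $(U_0,\dots,U_{t-1},x_t)$, and 1-Lipschitz in $x_t$. It also commutes with adding a constant to the whole past path. Hence it is nonexpansive in the supremum norm of that path. The remaining claims follow by induction.

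(b) Let $(V_t)_{a\le t\le a+m}$ be the restarted path and put $M=-\min V$. We show by induction that $U_t-U_a\le V_t+M$, which holds at $t=a$.

Consider the constraints in (3) coming from times $s<a$. Dropping their upper bounds can only increase $U_t$. Their lower bounds satisfy
$$U_s-\omega(t-s)\le U_s-\omega(a-s)\le U_a .$$
Monotonicity of the update and the induction hypothesis give $U_t-U_a\le\max\{V_t+M,0\}=V_t+M\le R_I(x)$. Oddness gives the opposite bound. Part (a), applied to $V$, gives $R_I\le\omega(m)$.

(c) Consider one interval $I=(a,a+m]$. The two paths agree up to time $a$. On $I$, (a) and (b) give
$$|U_t(x')-U_t(x)|\le|U_t(x')-U_a|+|U_t(x)-U_a|\le\omega(m)+R_I(x).$$
After $I$, the supremum distance between the paths cannot grow. For several intervals, change them one at a time, noting that $R_I$ depends only on the tokens in $I$. ∎

### D.2 Clean fluctuations

*Proof of Proposition B.2.* Let $\bar R(m)=\mathbb ER_{(0,m]}(X)$, which is nondecreasing in $m$. By Proposition 3.1(a), both $U_t$ for $t\le m$ and $R_{(0,m]}$ are $\sqrt m$-Lipschitz in Euclidean norm. Their variances are at most $m$ by (G1), and $\mathbb EU_t=0$.

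For $m<16$, we have $\bar R(m)\le\sum_{t\le m}\mathbb E|X_t|\le4\sqrt m$. For $m\ge16$, split $(0,m]$ into at most 16 intervals $J_i$ with left endpoints $a_i$ and lengths at most $\lceil m/16\rceil\le m/8$. Proposition 3.1(b) gives
$$R_{(0,m]}\le2\max_i|U_{a_i}|+2\max_iR_{J_i}.$$
The expected maximum absolute value of 16 centered variables with variance at most $m$ is at most $4\sqrt m$. Therefore
$$\bar R(m)\le2\bar R(\lceil m/16\rceil)+16\sqrt m .$$
Since $2/\sqrt8<1$, induction gives $\bar R(m)\le C_0\sqrt m$. The tail bound follows from (G2). ∎

*Proof of Proposition B.3.* Call $(s,t]$ *tight* if $|U_t-U_s|=\omega(t-s)$.

**Step 1: if token $i$ lies in no tight interval, then $\partial_iU_N=1$.** For $t\ge i$, the point $U_t$ is a projection onto an intersection of intervals. The constraints from times $s<i$ are strictly slack, so removing them does not change this projection.

Change $x_i$ by a small $\delta$. By induction on $t\ge i$, the point being projected and all the remaining constraints move by $\delta$, while the removed constraints stay slack. Hence $U_t$ moves by exactly $\delta$.

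**Step 2: tight intervals are rare.** Run (3) on $X-uN^{-1/2}\mathbf 1$ with $|u|\le H$. Fix a token $i$ and an octave $j$. Put $\lambda_j=\lambda(2^j)$ and $d=\lceil2^j/\lambda_j^2\rceil$.

Suppose that a tight interval of length $m$ in this octave contains $i$. Round its endpoints inward to multiples of $d$. This gives a nonempty interval $J$ and rounding errors $e_1,e_2<2^j/\lambda_j^2$. There are at most $9\lambda_j^4$ possible intervals $J$. By Proposition 3.1(a) and (b),
$$\omega(m)\le\omega(e_1)+\omega(e_2)+R_J(X)+H|J|/\sqrt N .$$
The terms containing $H$ cancel, because $m=e_1+e_2+|J|$. For a rounding error $e\ge1$, monotonicity and the Lipschitz property of $\lambda$ give
$$\lambda(e)\sqrt e\le(\lambda_j+2\log_2\lambda_j)\,2^{j/2}/\lambda_j\le3\sqrt m .$$
Also $\lambda(m)\ge\lambda_j-1$. Thus $R_J(X)\ge(\lambda_j-7)\sqrt{|J|}$.

Put $C_1=C_0+7$ and $g_j=\lambda_j-A\ge0$. For $A\ge C_1+4$, Proposition B.2 bounds the probability that $i$ lies in some tight interval by
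$$\sum_j9\lambda_j^4e^{-(\lambda_j-C_1)^2/2}\le9A^4e^{-(A-C_1)^2/2}\sum_je^{-g_j^2/2},$$
where we used $\lambda_j\le Ae^{g_j}$. By (2),
$$\sum_je^{-g_j^2/2}\le\sum_{k\ge0}e^{-k^2/2}+\sum_lp_l\sum_{k\in\mathbb Z}e^{-k^2/2}\le5.$$
The probability is therefore at most $\eta$ once $A$ exceeds an absolute constant.

**Step 3: mean and variance.** The derivatives $\partial_iU_N$ lie in $[0,1]$ almost everywhere, and each equals $1$ with probability at least $1-\eta$. Hence $\frac d{du}\mathbb E\Psi_X(u)\in[-1,-1+\eta]$ for $|u|\le H$. Oddness gives $\mathbb E\Psi_X(0)=0$, which proves the first part of (5). The second part follows from (G1), since
$$|\nabla(\Psi_X(u)-\bar Z)|^2=N^{-1}\sum_i(1-\partial_iU_N)^2 .$$

**Step 4: tails.** Let $H=20A$, so that $\mathbb E\Psi_X(H)\le-18A$. The map $x\mapsto\Psi_x(H)$ is 1-Lipschitz. Monotonicity in $v$ and (G2) bound the first probability in (6) by $e^{-8A^2}$.

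For $v>0$, use Proposition 3.1(a) and the inequality $\max(z-w,0)\le z^2/(4w)$, valid for $w>0$. For all $x,y$,
$$\Psi_x(H+v)\le\Psi_y(H)+N^{-1/2}\sum_t\max\big(x_t-y_t-vN^{-1/2},0\big)\le\Psi_y(H)+\frac{|x-y|^2}{4v}.$$
Applying (G3) to $y\mapsto2v\Psi_y(H)$ gives $\mathbb Ee^{2v\Psi_X(H+v)}\le e^{-36Av}$. Markov's inequality bounds the same probability by $e^{-8Av}$. The geometric mean of the two bounds, together with oddness, proves (6).

**Step 5: length of the central part.** For large $A$, (5) implies
$$\mathbb E\big(\Psi_X(u)-\bar Z+u\big)^2\le4\eta\qquad(|u|\le H).\tag{10}$$
If $|\Psi_X(u)|\le\tau$, then either $|\bar Z-u|\le\tau+\eta^{1/3}$, or the difference in (10) exceeds $\eta^{1/3}$ in absolute value. By Chebyshev's inequality, the range $|u|\le H$ contributes at most $2\tau+2\eta^{1/3}+8H\eta^{1/3}$ to (7). By (6), the remaining range contributes at most $e^{-4A^2}$. ∎

### D.3 Efficiency and sensitivity

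*Proof of Theorem 4.2.* Let $A\ge A_0$ and $H=20A$.

**Variance.** From (4),
$$\sqrt NF_{\rm env}(X)-\bar Z=\frac12\int\big\{\chi(\Psi_X(u))-\chi(\bar Z-u)\big\}\,du .$$
For $|u|\le H$, the integrand has $L^2$ norm at most $\sqrt\eta/A$ by (10). For $|u|=H+v$, it is bounded by $2$. By (6) and the Gaussian tail bound, it vanishes outside an event of probability $2e^{-4A^2-4Av}$.

Minkowski's inequality bounds the $L^2$ norm of the left side by $C\sqrt\eta$. Since $F_{\rm env}(X)-\bar X$ is independent of $\bar X$, we obtain $N\operatorname{Var}F_{\rm env}(X)\le1+C\eta$.

**Sensitivity.** Let $|I|=m\le N/4$ and $y=\sqrt{m/N}$. Put
$$w=\omega(m)/\sqrt N=y\{\lambda(m)+20Ay\}.$$
Monotonicity gives $y\lambda(m)\le\lambda(N)=A$, so $w\le6A$. By Proposition 3.1, rewriting $I$ changes $\Psi_X(u)$ by at most $w+\varrho(u)$, where
$$\varrho(u)=\min\big\{w,\ R_I(X)/\sqrt N+|u|y^2\big\}.$$
The function $\chi$ is $1/(2A)$-Lipschitz and constant on each side of $[-2A,2A]$. Hence every such rewriting $x'$ satisfies
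$$\sqrt N\,|F_{\rm env}(x')-F_{\rm env}(X)|\le\frac1{4A}\int\{w+\varrho(u)\}\,\mathbf 1\{|\Psi_X(u)|\le2A+2w\}\,du .$$
The right side does not depend on $x'$, and $2A+2w\le14A$. Its expectation has three parts.

- By (7), the term $w$ contributes at most $w(1+w/A+C\eta^{1/3})$.
- By Proposition B.2, $\varrho$ contributes at most $10(C_0y+20Ay^2)\le CAy$ on $|u|\le H$.
- By (6), $\varrho$ contributes at most $w\eta^{1/3}$ on $|u|>H$.

Dividing by $y$ bounds $\Gamma(I)$. Since $\lambda(m)\le A+2\log_2(1/y)$,
$$\frac{w^2}{Ay}\le\frac{y\{21A+2\log_2(1/y)\}^2}A\le CA .$$
Thus $\Gamma(I)\le(1+C\eta^{1/3})\lambda(m)+CA$. In octave $j$, we have $\lambda(m)\le A+1+\beta_j$. Take $A$ to be a sufficiently large constant multiple of $\sqrt{\log(1/\varepsilon)}$. ∎

*Proof of Corollary 4.3.* Suppose that $r$ octaves have $\Gamma_j\le t$, and apply Theorem 4.1 with $k$ the largest of them. This gives $re^{-(t^+)^2/2}\le8t^2$, and hence
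$$\sqrt{2\log r}\le t+\sqrt{2\log(t+3)}+C .$$
This proves the lower bound in (b). Taking $r=L$ proves the lower bound in (a). For $\gamma$, use $Le^{-(t^+)^2/2}\le8(V-1)$ instead.

For the upper bound in (a), apply Theorem 4.2 with uniform $p$ and $\varepsilon=1/\log\log N$. For (b), give rank $r$ the weight $1/(4r\log^2(r+1))$. These weights sum to less than one, and Theorem 4.2 with $\varepsilon/2$ gives the claim. ∎

### D.4 Minimax upper bound

*Proof of the upper bound in Theorem 4.4.* Take $p$ uniform on $\mathcal J$ and write $\beta=\sqrt{2\log r}$. Since $2b^2<1$, we can choose $A\ge A_0$ and $\delta\in(0,1)$, depending only on $b$ and $\varepsilon$, such that
$$1-\eta>2b^2,\qquad1-\eta-2b\delta\ge(1+\varepsilon)^{-1}.\tag{11}$$
Set $H=(1+\varepsilon)b\beta+H_0$, with $H_0$ chosen below. For the corrupted sample $X'$, let $\sqrt N\hat\theta$ be the smallest zero of $\Psi_{X'}$. This estimator is equivariant, so assume $\theta=0$.

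Condition on the attacked intervals, and write $m_i=|I_i|$ and $y_i=\sqrt{m_i/N}$, so that $\sum_iy_i\le b$. Order the intervals by left endpoint and remove overlaps. This gives disjoint intervals $I_i'\subseteq I_i$ with the same union. Proposition 3.1 and the monotonicity of $\omega$ give
$$\Psi_{X'}(H)\le\Psi_X(H)+\sum_iy_i\{\lambda(m_i)+2Hy_i\}+N^{-1/2}\sum_iR_{I_i'}(X).$$
If $y_i\le\delta$, the term in braces is at most $A+1+\beta+2H\delta$. Otherwise it is at most $A+2\log_2(1/\delta)+2Hb$.

By (5), $\mathbb E\Psi_X(H)\le-(1-\eta)H$. Using (11), the sum of $\mathbb E\Psi_X(H)$ and the middle term is at most
$$-\min\Big\{\frac{H_0}{1+\varepsilon}-b(A+1),\ \ (1-\eta-2b^2)H_0-b\big(A+2\log_2(1/\delta)\big)\Big\}.$$
This tends to $-\infty$ as $H_0\to\infty$, uniformly in $N$, $\mathcal J$ and the attack.

The variance of $\Psi_X(H)$ is at most one by (G1). The last sum is nonnegative and has mean at most $C_0b$ by Proposition B.2. By Chebyshev's and Markov's inequalities, some $H_0=H_0(b,\alpha,\varepsilon)$ ensures $\mathbb P(\Psi_{X'}(H)\ge0)\le\alpha/2$. Symmetrically, $\mathbb P(\Psi_{X'}(-H)\le0)\le\alpha/2$.

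With probability at least $1-\alpha$, every zero of $\Psi_{X'}$ therefore lies in $(-H,H)$. This proves $\sqrt N\rho^\star\le(1+\varepsilon)b\sqrt{2\log r}+H_0$. ∎
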